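\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How Many Latents Does It Take to\\ Compress a Manifold Optimally?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural compressors have been observed to fail on the circle with one latent
variable and to succeed with two. We identify the general rule for closed
$d$-dimensional manifolds. Mean squared error $N^{-2}$ always requires an
analysis transform with Lipschitz constant at least of order $N$. With $d$
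latents it requires $N^{1+c_d}$, where $c_d>0$, whatever the rate. With $d+1$
latents, Lipschitz constant $N\log^2N$ suffices to come within $o(1)$ bits of
the entropy-distortion function, using scalar rounding and a factorized entropy
model, even if the manifold does not embed in $\RR^{d+1}$. The only exceptions
are nonorientable surfaces, such as the Klein bottle, under dithered
quantization. For these the critical exponent is exactly $6/5$.
\end{abstract}

\section{Introduction}
A neural lossy compressor passes its input through a learned analysis
transform, rounds the resulting latent variables one at a time, and
entropy-codes them, in the basic architecture under a factorized
model~\cite{NTC}. Its success is often attributed to its ability to find
low-dimensional manifolds, and experiments on the sawbridge process support
this view~\cite{Saw}. Bhadane, Wagner and Ball\'e~\cite{BWB} found that it
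breaks down already for the circle. With one latent the transform has to
imitate a jump, and training does not make it steep enough. With two latents
the network finds an optimal code. They also pointed out that such topology may
matter in practice, since natural image patches concentrate near a Klein
bottle~\cite{Klein}.

Does every closed manifold force the transform to be steep, and how many extra
latents remove the need? There are three reasons to doubt that the remedy for
the circle generalizes. A $d$-manifold may not embed in fewer than $2d$
dimensions. Surplus latents are dependent, while a factorized model pays for
each one separately. And for $d\ge2$, cubes are not the optimal quantizer cells.

We show that the circle is nevertheless typical. Let the target distortion be
$N^{-2}$, and let $\gamma_k$ be the infimum of the exponents $\gamma$ for which
$N^\gamma$-Lipschitz transforms with $k$ latents can be asymptotically optimal.
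Counting cells gives $\gamma_k\ge1$. For every closed $d$-manifold we prove
that, under hard rounding,
\[
 \gamma_k=1\quad\text{if and only if}\quad k\ge d+1 .
\]
Under the dithered quantization used in training, the same holds with exactly
one exception: nonorientable surfaces have $\gamma_3=6/5$, and need four
latents to reach exponent one. Nonorientable manifolds of dimension three and
higher are not exceptional. These results describe what transforms of a given
steepness can do. We do not analyze the training process.

\section{Preliminaries}
Throughout, $M$ is a smooth, compact, connected submanifold of a Euclidean
space, without boundary and of dimension $d\ge1$. Its volume measure is $\mu$.
The source $X$ has a continuous positive density with respect to $\mu$, and
$h(X)$ is the corresponding differential entropy. We write $A\lesssim B$ if
$A\le CB$, where $C$ may depend on the source, on the number of latents and on
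choices declared to be fixed, but not on the distortion or the Lipschitz
constant. We write $A\asymp B$ if also $B\lesssim A$.

\begin{definition}
The \emph{entropy-distortion function} $E(D)$ is the infimum of $H(q(X))$ over
measurable $q:M\to\mathbb N$ with $\EE|X-\EE[X\mid q(X)]|^2\le D$.
\end{definition}

\begin{definition}
A \emph{compressor with $k$ latents} is a Lipschitz map $g:M\to\RR^k$. Its
output is $Y=\lfloor g(X)+U+\frac12\rfloor$, taken coordinatewise. Under
\emph{hard rounding} the offset $U$ is zero. Under \emph{dithering} it is
uniform on $[-\frac12,\frac12)^k$ and independent of $X$. The \emph{rate} and
\emph{distortion} of $g$ are
\[
 H(g)=\sum_{j=1}^kH(Y_j\mid U_j),\qquad D(g)=\EE\big|X-\EE[X\mid Y,U]\big|^2 .
\]
\end{definition}

Dithering is equivalent to the additive uniform noise used in
training~\cite{AT}. A statement that names neither model holds for both. For a
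fixed offset, a \emph{cell} is a unit cube of latent values that give the same
output. The decoder is unconstrained. When only the order of the error matters,
we move its outputs to nearest points of $M$, which at most doubles each error.

\begin{definition}
Put $N=D^{-1/2}$. \emph{Steepness $L(N)$ suffices with $k$ latents} if, as
$D\to0$, there are $L(N)$-Lipschitz compressors with $k$ latents such that
$D(g)\le D$ and $H(g)\le E(D)+o(1)$. The infimum of the $\gamma$ for which
$N^\gamma$ suffices is denoted by $\gamma_k$.
\end{definition}

\begin{lemma}\label{lem:count}
Fix an offset for which the distortion is at most $D$. If $A\subset M$ is
mapped into $n$ cells, then $\mu(A)\lesssim(n^{2/d}D)^{d/(d+2)}$.
\end{lemma}
\begin{proof}
The points within distance $\rho$ of the $n$ reconstructions have volume
$O(n\rho^d)$. The rest of $A$ has volume $O(D/\rho^2)$. Take $\rho^{d+2}=D/n$.
\end{proof}

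An $L$-Lipschitz map with $L\ge1$ sends $M$ into $O(L^d)$ cells. Hence
$L\gtrsim N$ is always necessary, and $\gamma_k\ge1$.

\section{Closed Manifolds}
We first record the benchmark and then show that $d$ latents cannot reach it
without being steep.

\subsection{The Optimal Tradeoff}
Zador's theorem, as proved by Gray, Linder and Li~\cite{GLL}, provides a
constant $\kappa_d>0$ with the following property. Every bounded random vector
in $\RR^d$ that has a density with finite differential entropy $h$ has
entropy-distortion function $h+\frac d2\log(\kappa_d/D)+o(1)$. Its transfer to
manifolds is routine.

\begin{proposition}\label{prop:zador}
$E(D)\ge h(X)+\frac d2\log(\kappa_d/D)-o(1)$ as $D\to0$.
\end{proposition}
\begin{proof}
Fix $\eps>0$. Triangulate $M$ smoothly, split each simplex into $d+1$ cubes,
and subdivide these finely. We obtain smooth embeddings $\iota_i:[0,1]^d\to M$
whose images tile $M$, and $d\times d$ matrices $A_i$, such that
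\begin{equation}\label{eq:cubes}
 1-\eps\le\frac{|\iota_i(v)-\iota_i(v')|}{|A_i(v-v')|}\le1+\eps,\qquad
 H(I)+\EE\log|\det A_I|=h(X)+O(\eps).
\end{equation}
Here $I$ is the index of the cube containing $X$, and the second relation uses
the continuity of the density. Let $X'$ be $A_I\iota_I^{-1}(X)$, with the
pieces translated so as to be disjoint. Then $h(X')=h(X)+O(\eps)$.

If $q$ has distortion at most $D$, then $I$ can be guessed from $q(X)$ with
error probability $o(1)$, so $H(I\mid q(X))=o(1)$ by Fano's inequality. A
conditional variance is half the mean squared distance between two
conditionally independent copies. Thus $(q(X),I)$ encodes $X'$ with distortion
at most $(1-\eps)^{-2}D$. Apply Zador's theorem to $X'$ and let $\eps\to0$.
\end{proof}

The codes of Sections~\ref{sec:one} and~\ref{sec:klein} attain this bound.

\subsection{Performance with $d$ Latents}

\begin{theorem}\label{thm:d}
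There is $c_d>0$, depending only on $d$, with the following property. If
$k\le d$ and $D$ is small enough, then no $N^{1+c_d}$-Lipschitz compressor with
$k$ latents has distortion at most $D$, at any rate. In particular
$\gamma_k\ge1+c_d$.
\end{theorem}

Because $M$ is closed, the Jacobian determinant of the transform must have
small local averages. We pass this property down to minors of every order,
which is absurd for the minor of order zero.

\begin{proof}
Append zero coordinates so that $k=d$, and fix an offset with distortion at
most $D$. Suppose that $g$ is $L$-Lipschitz, where $L=KN$ and $K=N^{c_d}$; we
choose $c_d$ at the end. Put $f=g/L$, and let $\nu$ be the image of $\mu$ under
$f$. The decoder gives a Borel map $\hat x:\RR^d\to M$ with
$\int|x-\hat x(f(x))|\,d\mu\lesssim1/N$.

For $1/L\le t\le1$ and $n\ge1$, let
$\Omega=\Omega(t,n)=\{y:\nu(B(y,3t))>nt^d\}$. A maximal $6t$-separated subset
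of $\Omega$ has $O(1/(nt^d))$ points, so the $t$-neighborhood $\Omega^+$ of
$\Omega$ meets $O(L^d/n)$ rescaled cells. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:heavy}
 \nu(\Omega^+)\lesssim\pi(n):=(K^d/n)^{2/(d+2)} .
\end{equation}

Fix a finite atlas $\{O_\alpha\}$ and a subordinate smooth partition of unity
$\{\chi_\alpha\}$ with $\chi_1\ne0$. Let $x_1,\dots,x_d$ be smooth functions on
$M$ that agree with the coordinates of $O_1$ near the support of $\chi_1$. For
$0\le i\le d$ and $0<r\le1$ define
\[
 S_i(r)=\sup\Big|\int_{O_1}\chi_1(x)\,\phi(x,f(x))\,df_J\wedge dx_{J'}\Big| .
\]
The supremum is over index sets with $|J|=i$ and $|J'|=d-i$, and over
$(1/r)$-Lipschitz functions $\phi:M\times\RR^d\to[-1,1]$. Taking $\phi=1$ shows
that $S_0(1)\gtrsim1$. Integration by parts is valid for such forms, by
mollification.

We first show that, for $i<d$ and $1/L\le t\le r$,
\begin{equation}\label{eq:step}
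 S_i(r)\lesssim nt/r+nS_{i+1}(t)+\pi(n).
\end{equation}
Pick $j\in J'$ and let $\Lambda=\{(x_j(x),f(x)):f(x)\notin\Omega\}$. Let
$\zeta:\RR\times\RR^d\to[0,1]$ be smooth, equal to one on $\Lambda$ and
supported within distance $t$ of it, with first and second derivatives
$O(t^{-1})$ and $O(t^{-2})$. For a given $y$, consider the points $x$ with
$f(x)\notin\Omega$ and $|f(x)-y|\le t$. If $x^0$ is one of them, the
$t/2$-balls about all of them are mapped into $B(f(x^0),3t)$. A $t$-separated
set of these points therefore has $O(n)$ elements. Hence the support of
$\zeta(\cdot,y)$, and that of its derivatives, has length $O(nt)$.

It follows that $\Psi(\xi,y)=\int_{-\infty}^\xi\zeta(\xi',y)\,d\xi'$ satisfies
$|\Psi|\lesssim nt$ and $|\nabla_y\Psi|\lesssim n$, and that $\nabla_y\Psi$ is
$O(n/t)$-Lipschitz. Substitute
\[
 dx_j=d\big[\Psi(x_j,f)\big]-\sum_l\partial_{y_l}\Psi(x_j,f)\,df_l
      +\big(1-\zeta(x_j,f)\big)\,dx_j
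\]
into the definition of $S_i(r)$. The first term contributes $O(nt/r)$ after an
integration by parts. The second contributes $O(nS_{i+1}(t))$. The third
vanishes unless $f\in\Omega$, so \eqref{eq:heavy} applies. This proves
\eqref{eq:step}.

Next we show that
\begin{equation}\label{eq:top}
 S_d(r)\lesssim n/(Nr)+\pi(n).
\end{equation}
For almost every $y$ the sums
\[
 \deg_\alpha(y)=\sum_{f(x)=y}\chi_\alpha(x)\sgn\det Df(x),\qquad
 e(y)=\sum_{f(x)=y}|x-\hat x(y)|
\]
are finite, the sign being computed in the chart $O_\alpha$. The area formula
gives $\int e\lesssim1/N$. Put $v=\sum_\alpha|\deg_\alpha|$. Replacing
$\phi(x,y)$ by $\phi(\hat x(y),y)$ and using the area formula again, we get
$S_d(r)\le\int v+r^{-1}\int e$. It remains to bound $\int v$.

The function $v$ is nearly integer-valued. Indeed, fix $\delta$ so small that
each $\delta$-ball in $M$ is a disc, and lies in $O_\alpha$ whenever it meets
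the support of $\chi_\alpha$. Let $\deg(y)$ be the signed number of preimages
of $y$ in the $\delta$-ball about $\hat x(y)$, for either orientation of that
ball. Then $|\deg_\alpha|=\chi_\alpha(\hat x)|\deg|+O(e)$. Summing over
$\alpha$ gives $\dist(v,\ZZ)\lesssim e$.

Its gradient is also controlled. For a test function $\xi$ on $\RR^d$,
\[
 \int\deg_\alpha\,\partial_l\xi\,dy
 =\int\chi_\alpha\,(\partial_l\xi)(f)\,df_1\wedge\dots\wedge df_d
 =\pm\int\xi(f)\,d\chi_\alpha\wedge\bigwedge_{j\ne l}df_j .
\]
Thus $|\nabla\deg_\alpha|\lesssim\nu$ as measures, and so
$|\nabla v|\lesssim\nu$. Let $\bar v$ be the mollification of $v$ at scale
$1/L$. Then $\|v-\bar v\|_1\lesssim1/L$. Moreover $|\nabla\bar v|\lesssim n$
off $\Omega=\Omega(1/L,n)$, and $\int_\Omega|\nabla\bar v|\lesssim\pi(n)$ by
\eqref{eq:heavy}.

Let $\Phi(s)=4\int_0^s\dist(s',\ZZ)\,ds'$, so that
$|s-\Phi(s)|\le\dist(s,\ZZ)$. Since $\Phi(\bar v)$ is supported in a ball of
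bounded radius, Poincar\'e's inequality gives
\[
 \int\Phi(\bar v)\lesssim\int\dist(\bar v,\ZZ)\,|\nabla\bar v|
 \lesssim n/N+\pi(n).
\]
The same bound follows for $\int v=\int\bar v$, which proves \eqref{eq:top}.

Finally, put $n_i=K^{a_i}$. Choose $a_0,\dots,a_d\ge1$ successively, depending
only on $d$, so that $n_0\cdots n_{i-1}\pi(n_i)\le1/K$. Let $A=\sum_i a_i$ and
$c_d=1/(4A)$. Set $r_0=1$ and $r_{i+1}=r_i/n_i^2$, so that
$r_d\ge K^{-2A}\ge1/L$. Since $1/n\le\pi(n)$, inequality \eqref{eq:step} gives
$S_i(r_i)\lesssim\pi(n_i)+n_iS_{i+1}(r_{i+1})$. Iterating this and ending with
\eqref{eq:top}, we obtain
\[
 1\lesssim S_0(1)\lesssim K^{-1}+K^{3A}/N ,
\]
which is false for large $N$.
\end{proof}

\section{Adding One Latent}\label{sec:one}

\begin{theorem}\label{thm:one}
If $M$ is not a nonorientable surface, then steepness $N\log^2N$ suffices with
any $k\ge d+1$ latents.
\end{theorem}

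Zero coordinates cost nothing, so it is enough to treat $k=d+1$. We first
reduce the theorem to a problem in which neither the rate nor constant factors
matter, and then solve that problem geometrically.

\subsection{From Scaffolds to Optimal Compressors}

\begin{definition}
A \emph{scaffold with error $\omega(L)$} is a family of $O(L)$-Lipschitz maps
$g_L:M\to\RR^k$, indexed by large integers $L$, such that
$D(g_L)\lesssim\omega(L)$ and the following holds. There is a fixed cube
$B\subset M$ with a smooth chart $\varphi:B\to\RR^d$, such that
$g_L-(L\varphi,0)$ is constant on $B$ and
\begin{equation}\label{eq:patch}
 |g_L(x)-g_L(x')|\gtrsim L|x-x'|\qquad(x\in B,\ x'\in M).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:convert}
Let $1\le\gamma\le6/5$. If there is a scaffold in $\RR^k$ with error
$L^{-2/\gamma}\log L$, then steepness $N^\gamma\log^2N$ suffices with $k$
latents, in the same quantization model.
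\end{proposition}
\begin{proof}
Fix $\eps$ and the cubes in \eqref{eq:cubes}. By Zador's theorem we can fix
$D_0>0$ and quantizers $q_i$ on $[0,1]^d$ which, for uniform $v$, reproduce
$A_iv$ with distortion at most $D_0$ and entropy at most
\begin{equation}\label{eq:qi}
 \log|\det A_i|+\tfrac d2\log(\kappa_d/D_0)+\eps .
\end{equation}
By merging rare cells and approximating the others, we may take each $q_i$ to
be integer-valued and constant on the boxes of a finite grid.

By the disc theorem~\cite{Palais}, two families of equally many disjoint
parametrized discs in a connected manifold are related by a diffeomorphism,
provided that their orientations agree if the manifold is orientable, and their
cyclic orders agree if $d=1$. After reflecting and renumbering the $\iota_i$ as
needed, we can therefore fix a diffeomorphism of $M$ that carries the cubes
$\iota_i([\frac14,\frac34]^d)$ onto congruent cubes in $B$, placed in a row
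along the first coordinate axis. In coordinates it acts on each of them by a
dilation and a translation. Set
\[
 n=\lceil(1+2\eps)N\sqrt{D_0}\,\rceil,\qquad
 L=\lceil N^\gamma(\log N)^{2/3}\rceil,\qquad \eta=(\log N)^{-7/6}.
\]

Call $\iota_i([\eta,1-\eta]^d)$ a \emph{core}, and give it rescaled coordinates
$v\in[0,1]^d$. Shrink each core onto $\iota_i([\frac14,\frac34]^d)$ by a
dilation, and extend this radially so as to fix the boundary of its cube. Let
$\Psi$ be this map followed by the diffeomorphism above. Then $\Psi$ is
$O(1/\eta)$-Lipschitz and $\Psi^{-1}$ is $O(1)$-Lipschitz. On core $i$, the map
$g'=g_L\circ\Psi$ equals $L(z_i+\lambda v,0)$ plus a constant, where
$\lambda>0$ is fixed and the $z_i$ differ only in their first coordinate.

On core $i$ let $J=\lfloor nv\rfloor$. Let the codeword $c(x)\in\ZZ^k$ be the
rounded value of $g'$ at $v=J/n$, with $q_i(nv-J)$ added to its first
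coordinate. Since $L/n\to\infty$, distinct triples $(i,J,q_i)$ have distinct
codewords, and $|c-g'|\lesssim L/n$. The codeword is constant on the boxes of a
grid with mesh of order $1/n$. Let $\zeta$ be the minimum of $1$ and $n/\eta$
times the distance from $v$ to the walls of this grid. Define
\[
 g=g'+\zeta\,(c-g')
\]
on the cores, and $g=g'$ elsewhere. This map is $O(L/\eta)$-Lipschitz, and
$L/\eta=o(N^\gamma\log^2N)$. With probability $1-O(\eta)$ we have $\zeta=1$,
and then $Y=c(X)$ for every offset.

Consider the rate. Each $Y_j$ takes $O(L)$ values and $\eta\log L\to0$. By
Fano's inequality, $H(Y_j)\le H(c_j)+o(1)$, where the law of $c_j$ is
conditioned on the cores. Now $c_1$ is a function of $(i,J_1,q_i)$, while $c_j$
is a function of $J_j$ for $2\le j\le d$ and is constant for $j>d$. On each
core the law of $nv-J$ tends to the uniform law in total variation. Hence
\eqref{eq:cubes} and \eqref{eq:qi} give
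\[
 H(g)\le h(X)+\tfrac d2\log(\kappa_dn^2/D_0)+O(\eps)+o(1)
      =h(X)+\tfrac d2\log(\kappa_d/D)+O(\eps)+o(1),
\]
where the constant in $O(\eps)$ depends only on $d$.

For the distortion, fix a large $C$ and decode as follows.
\begin{enumerate}
\item If $Y$ is a codeword, output the corresponding centroid of $q_i$, placed
in block $J$ of core $i$.
\item Otherwise, if $|Y-g'(x^0)|\le CL/n$ for some $x^0$ in a core, output
$x^0$.
\item Otherwise, apply the decoder of $g_L$ and then $\Psi^{-1}$.
\end{enumerate}
The event $\zeta=1$ contributes at most $((1+\eps)^2+o(1))D_0/n^2$. In the
first two cases the error is always $O(1/n)$, by \eqref{eq:patch}, so the
remainder of these cases contributes $O(\eta/n^2)$. In the third case $X$ is
outside the cores, so $g(X)=g_L(\Psi(X))$. Since $\Psi^{-1}$ is
$O(1)$-Lipschitz, $\Psi(X)$ has bounded density, and this case contributes
$O(L^{-2/\gamma}\log L)=o(N^{-2})$. Thus $D(g)\le D$ for large $N$. Let
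$\eps\to0$ slowly enough, and apply Proposition~\ref{prop:zador}.
\end{proof}

If $M$ embeds smoothly in $\RR^k$, then flattening the embedding near one point
and multiplying it by $L$ gives a scaffold with error $L^{-2}$. This proves
Theorem~\ref{thm:one} for $d=1$ and for orientable surfaces. The remaining
cases follow from the next proposition, whose proof occupies the rest of this
section.

\begin{proposition}\label{prop:scaffold}
If $d\ge3$, there is a scaffold in $\RR^{d+1}$ with error $L^{-2}\log L$. If
$M$ is a nonorientable surface, there is one in $\RR^3$ with error $L^{-5/3}$.
\end{proposition}

\subsection{Collapsing a Skeleton}
Under squared error it is cheap to collapse a set of codimension two to a
point. Doing so removes every obstruction to embedding except
nonorientability. Put $m=d-1$, give $\RR^m$ the maximum norm, and let
$Q=[-1,1]^m$. We use standard piecewise-linear (PL)
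topology~\cite[Ch.~3]{RS}.

Identify $M$ with a smooth triangulation, which changes distances by bounded
factors, and let $Z$ be its $(d-2)$-skeleton. Each $d$-simplex of the
barycentric subdivision is the join of a simplex in $Z$ with half an edge of
the dual graph. Fix a spanning tree of that graph, and one such simplex
$\Delta$ whose half-edge lies in the tree. Starring $d-2$ times at interior
points produces a $d$-simplex $\Delta_*\subset\Delta$ with only one vertex
in $Z$.

On the resulting complex let $s$ be linear on simplices, equal to $0$ at the
vertices in $Z$ and to $1$ at the others. Put $\cH=\{s\ge\frac12\}$ and
$\sigma=\min(1,2s)$. A point with $0<s<1$ can be written uniquely in its
simplex as $(1-s)z+sy$, with $s(z)=0$ and $s(y)=1$. Define $b(x)=x$ on $\cH$,
and $b(x)=(z+y)/2\in\partial\cH$ off $\cH$. For $x\in Z$, take any
$b\in\partial\cH$ whose component $z$ is $x$. In barycentric coordinates $z$ is
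a linear function of $b\in\partial\cH$, and
\begin{equation}\label{eq:polar}
 x=(1-\sigma)z+\sigma b,\qquad \sigma|b-b'|\lesssim|x-x'|,\qquad
 \mu\{\sigma\le\eps\}\lesssim\eps^2 .
\end{equation}
Here and below, primed quantities belong to a second point $x'$. The second
relation holds because $\sigma$ and $\sigma b$ are Lipschitz functions of $x$.
The third holds because every $d$-simplex has at least two vertices
outside $Z$.

Before the starring, $\cH$ is a regular neighborhood of the dual graph. It is
thus a ball with one $1$-handle for each edge outside the tree. If such an edge
crosses the $(d-1)$-face $\tau$, its handle is the intersection of $\cH$ with
the join of $\partial\tau$ and a short arc of the edge. The lateral boundary of
the handle is the product of $\partial\tau$ and that arc, and $z$ is the
projection to $\partial\tau$. By uniqueness of regular neighborhoods, the
starring changes $\cH$ only by a PL homeomorphism supported in $\Delta$. Call a
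handle \emph{twisted} if a loop passing once through it reverses orientation.

We now describe a model of $\cH$, with PL maps $\psi:\cH\to\RR^m\times\RR$ and
$\ell:\cH\to[1,2]$. Write $(u,\theta)$ for the coordinates of $\psi$.
\begin{itemize}
\item The ball is a box $P=P'\times[-3,0]$, with $P'$ large. On it $\psi$ is
the inclusion.
\item An untwisted handle is a tube outside $P$ with both feet on the face
$\theta=0$.
\item The $j$th twisted handle starts from the foot $(u_j+Q)\times\{-3\}$ and
doubles back: $\psi$ maps its \emph{straight part} onto $(u_j+Q)\times[-3,3]$.
It then continues outside $P$ to a foot on the face $\theta=0$. The single fold
of $\psi$, at the first foot, makes this handle twisted.
\item On a straight part, $\ell=\max(1,|\theta|-1)$. Elsewhere $\ell=2$.
\end{itemize}
We arrange that $\psi$ embeds the handles disjointly, and that the boxes
$(u_j+2Q)\times[-3,2]$ are disjoint, lie over the interior of $P'$, and meet
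only $P$ and their own straight part. Let
$D_j=(u_j+2Q)\times\{0\}\subset\partial P$.

The model can be identified with $\cH$ by a PL homeomorphism such that
\begin{enumerate}
\item[(A)] $z$ is constant on each $D_j$;
\item[(B)] on the lateral boundary of each straight part, $z$ depends only on
$u$, and $u$ is locally a Lipschitz function of $z$.
\end{enumerate}
For $d\ge3$, give the model as many handles of each kind as $\cH$ has, and
match the handles so as to respect the products on their lateral boundaries.
The PL disc theorem extends the matching of their feet to the boundary spheres
of the two balls, and at the same time lets us send the $D_j$ into
$\partial\cH\cap\Delta_*$. Extend over the balls by coning. For $d=2$, the
surface $\cH$ is nonorientable, so it is a boundary sum of M\"obius bands and
annuli, as the model is. Here $z$ is locally constant on $\partial\cH$, so (A)
and (B) are automatic.

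Define
\[
 F(x)=\sigma\,\ell(b)\,\big(1,\psi(b)\big)\in\RR\times\RR^m\times\RR .
\]
The \emph{wall} $V_j$ is the set of $x$ with $b\in D_j$. The \emph{neck} $W_j$
is the set of $x$ with $b$ in the $j$th straight part and $|\theta|\le2$.

\begin{lemma}\label{lem:cone}
The map $F$ is Lipschitz. Unless, for some $j$, one of $x,x'$ lies in $V_j$ and
the other in $W_j$, we have
\[
 |F(x)-F(x')|\gtrsim\sigma(x)\,|x-x'| .
\]
If both points lie in $V_j$, the factor $\sigma(x)$ can be omitted.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:polar}. Put $\rho=\sigma\ell(b)$. The
pairs $(b,\rho)$ lie in the compact polyhedron
\[
 \{(b,\ell(b)):b\in\cH\}\ \cup\
 \{(b,\rho):b\in\partial\cH,\ 0\le\rho\le\ell(b)\},
\]
and $x$ is a Lipschitz function of $(b,\rho)$ by \eqref{eq:polar}. Also
\begin{equation}\label{eq:proj}
 |F(x)-F(x')|\gtrsim|\rho-\rho'|+\rho\,|\psi(b)-\psi(b')| .
\end{equation}
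Suppose that the PL map $(b,\rho)\mapsto(\psi(b),\rho)$ identifies two points.
Then one has $b\in P$, and the other has $b'$ in a straight part with
$-3<\theta\le0$. So $\rho\le\ell(b')<2$, which forces $b\in\partial\cH$ and
hence $\theta=0$.

The map therefore becomes injective if, for each $j$, we delete either the open
set $\{b\in\operatorname{int}D_j,\ \rho<2\}$ or the open set $\{|\theta|<2\}$
over the $j$th straight part. An injective PL map on a compact polyhedron is
bi-Lipschitz. Every pair allowed in the lemma survives one of these finitely
many deletions, so the second claim follows from \eqref{eq:proj}. On $V_j$,
property (A) and \eqref{eq:polar} give
$|x-x'|\lesssim|\sigma-\sigma'|+\sigma|b-b'|$, and \eqref{eq:proj} gives the
last claim.
\end{proof}

By \eqref{eq:polar},
\begin{equation}\label{eq:log}
 \int_M\min\big(1,(L\sigma)^{-2}\big)\,d\mu\lesssim L^{-2}\log L .
\end{equation}
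If $M$ is orientable there are no twisted handles, and $LF$ is already the
required scaffold. Otherwise each neck crosses its wall, and a volume of order
$1/L$ lands within unit distance of the crossing. That is too much to give up.

\subsection{Narrowing the Crossings}
We narrow each neck so that it hides little of the wall, and fold it to recover
the lost resolution. The folds must grow continuously with the distance from
the wall. The next lemma provides them.

\begin{lemma}\label{lem:fold}
There are maps $\Gamma=\Gamma_{a,\beta}:\RR^m\to\RR^m\times\RR$, for $a\ge1$
and $\beta>0$, locally Lipschitz in $(p,a,\beta)$, such that
$\Gamma_{1,\beta}(p)=(p,0)$ and
\begin{gather}
 |\partial_p\Gamma|\lesssim a,\qquad
 |\Gamma(p)-(p,0)|+|a\,\partial_a\Gamma|+|\beta\,\partial_\beta\Gamma|
 \lesssim a^m\beta,\label{eq:foldup}\\
 |\Gamma(p)-\Gamma(p')|\gtrsim|p-p'|+\min(\beta,a|p-p'|).\label{eq:foldlow}
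\end{gather}
\end{lemma}
\begin{proof}
Define \emph{teeth} $A_y$, $y\ge0$, which are smooth embedded arcs in
$[0,1]\times\RR$ from $(0,0)$ to $(1,0)$ that follow the axis near their ends.
For $0\le y\le1$ they form a fixed smooth isotopy from the segment to a rounded
rectangular bump. For $y\ge1$, lengthen both vertical sides of the bump by
$y-1$.

For $0\le\tau\le1$ define a curve of period two as follows. If
$\tau\le\frac12$, a period consists of $A_{a-1}$ followed by
$A_{(1-2\tau)(a-1)}$. If $\tau\ge\frac12$, it consists of $A_{a-1}$ dilated by
$2\tau$, followed by a horizontal segment. Parametrize the curve at constant
speed by $C(p)$, with $C(0)=0$ and $C(p+2)=C(p)+(2,0)$, and let $\mathbf n(p)$
be its unit normal. The speed is of order $a$. The parametrized curve at
$\tau=1$ is the one at $\tau=0$ rescaled by two.

Uniformly in $a$ and $\tau$, the curvature is bounded, and the chord of an arc
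of length $l$ is $\gtrsim\min(1,l)$. Also the first coordinate of $C(p)$ is
$p+O(1)$. So there is a fixed $\delta>0$ such that, for $|z|\le2\delta$, the
map $(p,z)\mapsto C(p)+z\mathbf n(p)$ separates any two points by
$\gtrsim|p-p'|+|z-z'|+\min(1,a|p-p'|)$. A period consists of boundedly many
straight segments and arcs from a compact smooth family. Changing $\tau$ or
$\log a$ by $\eps$ changes their positions and lengths by $O(a\eps)$, and hence
changes $C(p)$ and $\mathbf n(p)$ by $O(a\eps)$.

Write $\beta=\delta2^{j+\tau}$ with $j\in\ZZ$, and set
$\Phi_{a,\beta}(p,z)=2^jC(2^{-j}p)+z\mathbf n(2^{-j}p)$ for $|z|\le\beta$. This
is continuous in $\beta$, is the identity when $a=1$, and satisfies
\begin{gather*}
 |\partial_p\Phi|\lesssim a,\qquad|\partial_z\Phi|=1,\qquad
 |\Phi-\mathrm{id}|+|a\,\partial_a\Phi|+|\beta\,\partial_\beta\Phi|
 \lesssim a\beta,\\
 |\Phi(p,z)-\Phi(p',z')|\gtrsim|p-p'|+|z-z'|+\min(\beta,a|p-p'|).
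\end{gather*}
Now fold one coordinate at a time. Put $z_0=0$,
$\beta_i=(C_1a)^{i-1}\beta$ and
$(\tilde p_i,z_i)=\Phi_{a,\beta_i}(p_i,z_{i-1})$, where the constant $C_1\ge1$
is large enough that $|z_i|\le\beta_{i+1}$. Let
$\Gamma(p)=(\tilde p_1,\dots,\tilde p_m,z_m)$. The chain rule gives
\eqref{eq:foldup}. Applying the lower bound for $\Phi$ with $i=m,\dots,1$ in
turn gives \eqref{eq:foldlow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scaffold}]
We modify $LF$ on each neck. To describe the change on $W_j$, apply the fixed
linear shear of $\RR^{d+1}$ that moves $u_j$ to $0$. Use the coordinates
$p=(2-\sigma)u\in2Q$ and $t=L\sigma\theta$ on $W_j$. Then
$\sigma=\min(1,2-|p|)$ and
\begin{equation}\label{eq:neck}
 LF=\Big(L\sigma,\ \frac{L\sigma}{2-\sigma}\,p,\ t\Big).
\end{equation}
By (B) and \eqref{eq:polar}, the functions $p$ and $t/L$ are locally
$O(1)$-Lipschitz off $Z$, and
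\begin{equation}\label{eq:lens}
 |x-x'|\lesssim|p-p'|+\sigma|\theta-\theta'|\lesssim|p-p'|+|t-t'|/L .
\end{equation}
In particular $d\mu\lesssim dp\,dt/L$ on $W_j$.

\emph{Narrowing.} Put
\[
 w=L^{m/(m+2)},\qquad r=w+2|t|,\qquad R=\frac{r}{2-r/L}.
\]
Let $T_j\subset W_j$ be the set where $r<L\sigma$, or equivalently where $r<L$
and $R|p|<r$. There $R\asymp r$ and $|\theta|<\frac12$. Define $G^0=(r,Rp,t)$
on each $T_j$, and $G^0=LF$ elsewhere. By \eqref{eq:neck}, $G^0$ is continuous.
Let
\[
 e=\min\big(|t|,\ r-R|p|,\ L-r\big).
\]
For $x\in T_j$ we claim that
\begin{equation}\label{eq:sep}
 |G^0(x)-G^0(x')|\gtrsim
 \begin{cases}
  e(x)&\text{if }x'\notin T_j,\\
  r(x)&\text{if }x'\notin V_j\cup W_j.
 \end{cases}
\end{equation}
Write $G^0(x')=(r',\xi',t')$. On $V_j$ we have $t'=0$. On $W_j\setminus T_j$ we
have $r'=L$ or $|\xi'|=r'$. Every other image is of the form
$r'(1,u',\theta')$, with either $r'=2L$ or
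$(u',\theta')\notin2Q\times[-2,2]$. On the other hand, $G^0(x)$ lies in
$r\cdot(\{1\}\times Q\times[-\frac12,\frac12])$ with $r<L$. This proves
\eqref{eq:sep}.

\emph{Folding.} Fix a small $c>0$ and define $a=a(p,t)$ by
\[
 a^m=\max\Big(1,\ c\min\big(e,(L/r)^{m/2}\big)\Big).
\]
Write $\Gamma_{a,1/R}(p)=(\tilde p,\tilde z)$. Define
$G=(r+R\tilde z,\ R\tilde p,\ t)$ on each $T_j$, and $G=LF$ elsewhere. Where
$a=1$ we have $G=G^0$, and otherwise $|G-G^0|\lesssim a^m\le ce$. So $G$ is
continuous, and it satisfies \eqref{eq:sep} if $c$ is small.

The formula for $G$ makes sense for all $p\in2Q$ and all $t$ with $r<L$. The
function $a^m$ is $O(cR)$-Lipschitz in $p$. It is $O(c)$-Lipschitz in $t$,
because $L^{m/2}=w^{1+m/2}$. By \eqref{eq:foldup}, $R\,\Gamma_{a,1/R}$ is
$O(1)$-Lipschitz as a function of $a^m$. Since $a^m\lesssim R$ and
$a\le\sqrt{L/r}$, it follows that
\[
 |\partial_tG|\lesssim1,\qquad|\partial_pG|\lesssim ar\le L .
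\]
Thus $G$ is $O(L)$-Lipschitz on $M$.

\emph{Collisions.} Fix a small $c_0>0$. Call $x\in V_j$ \emph{hidden} if $G(x)$
is within $c_0$ of $G(W_j)$. The points of $W_j$ with $|t|\le1$ are not folded,
and their images lie within $O(1)$ of the boundary of the pyramid
$\{(r',\xi',0):|\xi'|\le r'\le w\}$. That boundary is covered by $O(w^m)$ unit
balls. By the last claim of Lemma~\ref{lem:cone}, the hidden points have volume
\begin{equation}\label{eq:hidden}
 O(w^mL^{-d})=O\big(L^{-(3m+2)/(m+2)}\big).
\end{equation}
Suppose that neither $x$ nor $x'$ is hidden and that $|G(x)-G(x')|\le c_0$. We
claim that
\begin{equation}\label{eq:amb}
 |x-x'|\lesssim
 \begin{cases}
  1/(a(x)r(x))&\text{if $x$ lies in some }T_j,\\
  \min\big(1,1/(L\sigma(x))\big)&\text{otherwise.}
 \end{cases}
\end{equation}
If neither point lies in any $T_j$, this is Lemma~\ref{lem:cone}.

Suppose that exactly one of them, say $x$, lies in $T_j$. Since $r\ge w$ is
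large, \eqref{eq:sep} gives $x'\in W_j$ and $e(x)\lesssim c_0$. So $a(x)=1$,
and both images have the form \eqref{eq:neck}, with $r(x)$ in place of
$L\sigma$ in the case of $x$. Hence $r(x)\asymp L\sigma(x')$ and
$|p-p'|\lesssim1/r(x)$. By \eqref{eq:lens}, the claim holds for both orderings
of the pair.

Suppose finally that both lie in $T_j$. Then $|t-t'|\le c_0$, so replacing $t'$
by $t$ moves $G(x')$ by $O(c_0)$. Replacing $a(p',t)$ by $a=a(p,t)$ moves it by
a further $O(cR|p-p'|)$. So \eqref{eq:foldlow} gives
\[
 R|p-p'|+\min(1,aR|p-p'|)\lesssim c_0+cR|p-p'| .
\]
For small $c$ and $c_0$ this forces $aR|p-p'|\le1$, and \eqref{eq:lens} gives
\eqref{eq:amb}.

\emph{The error.} Let $g_L$ be $G$ times a constant so large that two points in
a common cell satisfy $|G(x)-G(x')|\le c_0$. For each offset, decode a cell to
one of its points that is not hidden, if there is one. The distortion is then
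bounded, up to a constant, by the sum of \eqref{eq:log}, \eqref{eq:hidden} and
the integrals of $(ar)^{-2}$ over the $T_j$. Considering $r\ge L/2$ and $r<L/2$
separately, we find that
\[
 a^{-2}\lesssim r/L+(1+|t|)^{-2/m}+(1+r-R|p|)^{-2/m}.
\]
Let $\Theta(y)=\int_0^y(1+y')^{-2/m}dy'$, and note that $\Theta(y)/y$ is
decreasing. Integrating first over $p$, we get
\[
 \int_{T_j}\frac{d\mu}{(ar)^2}
 \lesssim\frac1L\int_0^{L}\frac1{r^2}
 \Big(\frac rL+(1+t)^{-2/m}+\frac{\Theta(r)}r\Big)dt
 \lesssim\frac{\log L}{L^2}+\frac{\Theta(w)}{Lw^2}.
\]
The last term is of order $L^{-5/3}$ for $m=1$, of order $L^{-2}\log L$ for
$m=2$, and of order $L^{-2}$ for $m\ge3$. The volume \eqref{eq:hidden} is
$O(L^{-5/3})$ for $m=1$ and $O(L^{-2})$ for $m\ge2$. This gives the stated
errors.

For $B$, take a small cube in the interior of $P$ on which $\psi$ is a smooth
chart of $M$. There $G=2L(1,\psi)$, which has the required form after
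permuting coordinates. Inequality \eqref{eq:patch} follows from
Lemma~\ref{lem:cone} when $x'$ lies in no $T_j$. It also holds on $T_j$,
because there the first coordinate of $G$ is at most $3L/2$.
\end{proof}

\section{The Klein Bottle}\label{sec:klein}
It remains to treat the Klein bottle and the other nonorientable surfaces. They
are the only sources for which the two quantization models need different
numbers of latents to reach exponent one.

\subsection{Dithered Quantization}

\begin{theorem}\label{thm:klein}
Let $M$ be a nonorientable surface, and use dithering. The least distortion of
an $L$-Lipschitz compressor with three latents is of order $L^{-5/3}$ as
$L\to\infty$. Steepness $N^{6/5}\log^2N$ suffices with three latents, and so
$\gamma_3=6/5$. With four or more latents, $N\log^2N$ suffices.
\end{theorem}
\begin{proof}
The positive statements follow from Propositions~\ref{prop:convert}
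and~\ref{prop:scaffold} and the fact that $M$ embeds in $\RR^4$. We prove that
$D(g)\gtrsim L^{-5/3}$ for every $L$-Lipschitz $g:M\to\RR^3$.

By Whitney's theorem~\cite{Whitney}, there is a smooth map $\tilde g$ within
$1/100$ of $g$ whose only singularities are transverse double curves, triple
points and finitely many cross-caps. The closure $\cP$ of
$\{(x,x'):x\ne x',\ \tilde g(x)=\tilde g(x')\}$ is then a closed $1$-manifold
in $M\times M$. It is invariant under the swap $\tau$ of the two factors, which
fixes only the points that come from cross-caps.

The first projection of $\cP$ is nonzero in $H_1(M;\ZZ_2)$, by the following
classical argument. Take an orientation-reversing loop in general position and
push its image slightly along the normal. It returns on the opposite side of
the surface, so closing it up adds one crossing with $\tilde g(M)$. The other
crossings correspond to the points of $\cP$ over the loop. The total number of
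crossings is even, so the number of these points is odd.

Fix $\delta>0$, small enough depending only on $M$. By Sard's theorem choose a
regular value $\delta'\in[\delta,2\delta]$ of $|x-x'|$ on $\cP$. We claim that
some component of $\cP\cap\{|x-x'|\ge\delta'\}$ has diameter at least $\delta$.
Suppose not. Let $\lambda$ be a continuous function with values in
$[0,\frac12]$ that equals $\frac12$ on $[0,2\delta]$ and $0$ on
$[3\delta,\infty)$. Let $\Pi(x,x')$ be the point a fraction $\lambda(|x-x'|)$
of the way along the shortest geodesic from $x$ to $x'$. The map $\Pi$ is
homotopic to the first projection and within $O(\delta)$ of it.

Where $|x-x'|\le\delta'$ we have $\Pi\circ\tau=\Pi$, so this part of $\cP$
cancels modulo two. The remaining components are circles and arcs. Each circle
is mapped to a loop of diameter $O(\delta)$. Each arc $A$ differs from
$\tau A$, since an involution of an arc has a fixed point. The paths $\Pi(A)$
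and $\Pi(\tau A)$ have the same endpoints, so together they also form a loop of
diameter $O(\delta)$. All these loops are contractible, so the class of $\cP$
vanishes. This contradiction proves the claim.

We thus have a connected set $C\subset M$ of diameter at least $\delta/2$, each
point $x$ of which has a partner $x'$ with $|x-x'|\ge\delta$ and
$|g(x)-g(x')|\le1/50$. Take a maximal $10$-separated subset of $g(C)$, and let
$n\ge1$ be its size. For each of its points, choose a preimage $x\in C$ and
consider the balls of radius $1/(100L)$ about $x$ and its partner. With
probability at least $(9/10)^3$ over the offset, both balls are mapped into the
same cell. One of them then has error at least $\delta/4$ throughout. All these
balls are disjoint, so
\begin{equation}\label{eq:wallcost}
 D(g)\gtrsim nL^{-2}.
\end{equation}

Fix a small $c>0$. If $n\ge cL$, we are done. Otherwise, note that for every
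offset the $1/L$-neighborhood of $C$ is mapped into $O(n)$ cells. Since $C$ is
connected, it contains points at distances $3i/L$ from one of its points, for
all integers $1\le i\le\delta L/12$. The balls of radius $1/L$ about these
points are disjoint. Each reconstruction is within $c/n$ of $O(cL/n+1)$ of
them, so at least half of them have error at least $c/n$ throughout. Hence
\begin{equation}\label{eq:neckcost}
 D(g)\gtrsim n^{-2}L^{-1}.
\end{equation}
Multiplying \eqref{eq:neckcost} by the square of \eqref{eq:wallcost} gives
$D(g)^3\gtrsim L^{-5}$.
\end{proof}

\subsection{Hard Rounding}
When the offset is known in advance, two sheets can cross along an edge of the
cells without ever sharing one.

\begin{theorem}\label{thm:hard}
Let $M$ be a nonorientable surface, and use hard rounding. Then steepness
$N\log^2N$ suffices with three or more latents.
\end{theorem}
\begin{proof}
The surface $M$ is the real blow-up of a sphere at finitely many points. Embed
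the sphere in the lower half-space of $\RR^3$ so that it contains a large disc
in the plane $x_3=0$. Place the blown-up points far apart, at integer points
well inside this disc. Over the unit disc about such a point $o$, the surface
has coordinates $(v,\alpha)$ with $|v|\le1$ and
$(v,\alpha+\pi)\sim(-v,\alpha)$. There put
\[
 F(v,\alpha)=o+\big(v\cos\alpha,\ v\sin\alpha,\
 (1-|v|)\dist(\alpha,\pi\ZZ)\big).
\]
Elsewhere let $F$ be the embedding of the sphere.

The map $F$ is Lipschitz. It is bi-Lipschitz on each of the two halves
$0\le\alpha\le\pi/2$ and $\pi/2\le\alpha\le\pi$: the first two coordinates
determine $v$, and $\alpha$ is determined by them when $|v|\ge\frac14$ and by
the third when $|v|\le\frac12$. We also have $|F(x)-F(x')|\gtrsim|x-x'|$
whenever the two points do not lie over the same unit disc.

Let $g_L=LF+(\frac12,\frac12,0)$. The two vertical coordinate planes through
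the image of $o$ are now walls between cells, and the two halves occupy
complementary pairs of quadrants. So, up to a null set, no cell meets both
halves. Hence $g_L$ is a scaffold with error $L^{-2}$, with $B$ in the
unmodified part of the flat disc. Apply Proposition~\ref{prop:convert}.
\end{proof}

\section{Discussion}
Both observations of~\cite{BWB} about the circle reflect general facts. With as
many latents as dimensions, every closed manifold forces a polynomially steeper
transform. One more latent removes this cost up to logarithms, and at the same
time removes the losses due to scalar rounding and the factorized entropy
model. The embedding dimension plays no role. The one exceptional family
contains the manifold that has been proposed for image patches. For it, the
three-latent solution of Theorem~\ref{thm:hard} depends on exact alignment with
the cells, and Theorem~\ref{thm:klein} shows that nothing comparable exists
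under the noisy training objective.

These are existence and impossibility results. They do not bound the size of a
network, constrain the synthesis transform, or show that training finds the
transforms constructed here. We have not determined $\gamma_k$ for $k\le d$,
nor whether the logarithmic factors are needed. The ramp of~\cite{BWB} is not a
smooth submanifold and is not covered.

The closest earlier theory concerns autoencoders without quantization. Batson
\emph{et al.}~\cite{Batson} identified topological obstructions to exact
reconstruction. Kvalheim and Sontag~\cite{KS1,KS2} showed that with $d$ latents
the mean squared error can be made arbitrarily small, by flattening all but a
small set, while the worst-case error stays bounded below. One bad point
accounts for a volume of order $L^{-d}$, which for $d\ge2$ gives nothing beyond
Lemma~\ref{lem:count}; this is why Theorem~\ref{thm:d} needs a different
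argument. Further experimental evidence of suboptimality has been reported for
discontinuous mappings~\cite{Smooth}, for the cell shapes that scalar rounding
produces~\cite{Lattice}, and for structured stationary sources~\cite{Zafari}.

Several of our devices have precedents. Moving nearly all of the mass into one
chart is in the spirit of~\cite{KS1}. Using a surplus latent that carries
little information extends the hemisphere code of~\cite{BWB}. The integration
by parts in Theorem~\ref{thm:d} is the one behind the weak continuity of
minors~\cite{Ball}. Folding one coordinate at a time, as in
Lemma~\ref{lem:fold}, is familiar from expanding embeddings of
rectangles~\cite{Guth}. The map in Theorem~\ref{thm:hard} is a Lipschitz form
of Pl\"ucker's conoid.

\begin{thebibliography}{99}
\bibitem{NTC} J. Ball\'e, P. A. Chou, D. Minnen, S. Singh, N. Johnston,
E. Agustsson, S. J. Hwang, and G. Toderici, ``Nonlinear transform coding,''
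\emph{IEEE J. Sel. Topics Signal Process.}, vol.~15, 2021.
\bibitem{Saw} A. B. Wagner and J. Ball\'e, ``Neural networks optimally compress
the sawbridge,'' in \emph{Proc. Data Compression Conf.}, 2021.
\bibitem{BWB} S. Bhadane, A. B. Wagner, and J. Ball\'e, ``Do neural networks
compress manifolds optimally?'' in \emph{Proc. IEEE Inf. Theory Workshop},
2022, arXiv:2205.08518.
\bibitem{Klein} G. Carlsson, T. Ishkhanov, V. de Silva, and A. Zomorodian, ``On
the local behavior of spaces of natural images,'' \emph{Int. J. Comput. Vis.},
vol.~76, 2008.
\bibitem{AT} E. Agustsson and L. Theis, ``Universally quantized neural
compression,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{GLL} R. M. Gray, T. Linder, and J. Li, ``A Lagrangian formulation of
Zador's entropy-constrained quantization theorem,'' \emph{IEEE Trans. Inf.
Theory}, vol.~48, 2002.
\bibitem{Palais} R. S. Palais, ``Extending diffeomorphisms,'' \emph{Proc. Amer.
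Math. Soc.}, vol.~11, 1960.
\bibitem{RS} C. P. Rourke and B. J. Sanderson, \emph{Introduction to
Piecewise-Linear Topology}. Springer, 1972.
\bibitem{Whitney} H. Whitney, ``The singularities of a smooth $n$-manifold in
$(2n-1)$-space,'' \emph{Ann. of Math.}, vol.~45, 1944.
\bibitem{Batson} J. Batson, C. G. Haaf, Y. Kahn, and D. A. Roberts,
``Topological obstructions to autoencoding,'' \emph{J. High Energy Phys.},
2021, arXiv:2102.08380.
\bibitem{KS1} M. D. Kvalheim and E. D. Sontag, ``Why should autoencoders
work?'' \emph{Trans. Mach. Learn. Res.}, 2024, arXiv:2310.02250.
\bibitem{KS2} M. D. Kvalheim and E. D. Sontag, ``Autoencoding dynamics:
Topological limitations and capabilities,'' 2025, arXiv:2511.04807.
\bibitem{Smooth} E. Ozyilkan \emph{et al.}, ``Breaking smoothness: The
struggles of neural compressors with discontinuous mappings,'' in \emph{NeurIPS
Workshops}, 2024.
\bibitem{Lattice} E. Lei, H. Hassani, and S. Saeedi Bidokhti, ``Approaching
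rate-distortion limits in neural compression with lattice transform coding,''
in \emph{Proc. ICLR}, 2025.
\bibitem{Zafari} A. Zafari, J. Zhang, S. Saeedi Bidokhti, and S. Jalali, ``On
the optimality of neural compression for structured stationary sources,'' 2026,
arXiv:2612.05961.
\bibitem{Ball} J. M. Ball, ``Convexity conditions and existence theorems in
nonlinear elasticity,'' \emph{Arch. Rational Mech. Anal.}, vol.~63, 1977.
\bibitem{Guth} L. Guth, ``The width-volume inequality,'' \emph{Geom. Funct.
Anal.}, vol.~17, 2007.
\end{thebibliography}
\end{document}
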